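# Limits of Convex Regularization for AR Latent-variable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks whether sparse plus low-rank regularization can count the latent variables of a Gaussian autoregressive graphical model of order $n$. The dimension is fixed, and the true model has one latent variable and no edges among its $m$ manifest variables. For $n\ge1$ and $m\ge4$, every fixed, finite convex penalty that is larger at rank-one spectra than at zero fails on an open set of such models. With asymptotic probability at least $1/2$, no choice of the regularization parameters gives an estimate that is near the truth and has the right graph and rank. For $n\ge2$, these open sets come arbitrarily close to every static one-factor model with nonzero loadings. For the trace penalty of Zorzi and Sepulchre, with standard tuning and near a static model with equal variances and loadings, the estimated rank is at most $n+1$. This value is attained whenever $m\ge\max(3,n+1)$.

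## I. Introduction

Latent variables give the inverse covariance of a Gaussian vector a sparse plus low-rank (S+L) structure. Chandrasekaran, Parrilo and Willsky [2] proved that, under identifiability conditions, one convex program recovers the graph, the number of latent variables and the parameters. Zorzi and Sepulchre [1] extended this program to autoregressive (AR) processes. They combined the sparsity penalty of [3] with the integrated trace, which they derived from the convex hull of the normal rank. The same penalty is used in later identification methods [4]–[6].

We show that the guarantee of [2] does not carry over to this setting, and that changing the convex penalty cannot restore it on all models. We work in fixed dimension, with one latent variable and an empty manifest graph.

- For $n\ge1$ and $m\ge4$, every convex penalty in the sense of Definition 2.1 fails to deliver an accurate estimate with the correct structure on an open set of models, even with oracle tuning (Theorem 3.1). For $n\ge2$ this happens arbitrarily near models on which the static method succeeds.
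- Near a static model with equal variances and loadings, and with standard tuning, the program of [1] reports at most $n+1$ latent variables. If $m\ge\max(3,n+1)$, it reports exactly $n+1$ on explicit models (Theorem 4.1).

The obstruction comes from spectral factorization. Reflecting zeros across the unit circle changes a spectral factor without changing the spectrum. As a result, the set of rank-one spectra crosses itself, and it can do so at an arbitrarily small angle. Recovery on either of two such sheets forces the penalty to be larger on the other.

Positive results for time series are known when frequencies are treated separately [7], or when the range of the low-rank term does not depend on the frequency [8]. We know of no earlier result on rank consistency for the program of [1] with $n\ge1$.

For a given penalty, structure recovery is governed by an irrepresentability condition [9]–[12]. Our Proposition 3.1 adapts the necessity arguments of those papers, and the constant $1/2$ arises as in [11], [13]. Bounding the selected rank through the dual variable is in the spirit of [14]. Our contribution is to show that no convex penalty satisfies the condition everywhere, and to find the worst overestimation by the trace near the static model. The closest geometric idea is due to Evans [15], who showed that overlapping models cannot be made convex simultaneously. Lower bounds on the estimation error of convex penalties in regression appear in [16].

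Section II sets up the problem. Section III treats arbitrary convex penalties and Section IV treats the trace. Section V gives two small examples. The auxiliary results are proved in the Appendix.

### Notation

Polynomials have real coefficients and are evaluated at $z=e^{i\vartheta}$, so that $\bar f(z)=f(1/z)$. We use three scalar spaces:

- $\mathcal P$, the polynomials of degree at most $n$;
- $\mathcal L$, the span of $z^{-n},\dots,z^n$;
- $\mathcal S_k$, the cosine polynomials of degree at most $k$.

Integrals are taken over the unit circle with normalized measure. We set $\langle X,Y\rangle=\operatorname{tr}\int XY^*$ and write $\|\cdot\|$ for the associated norm.

$\mathcal Q$ is the space of $m\times m$ matrices $X=X^*$ with entries in $\mathcal L$, and $\mathcal D$ is its subspace of diagonal elements. $\mathcal C\subset\mathcal Q$ is the cone of elements that are positive semidefinite on the circle. Rank means normal rank, that is, the maximum over $\vartheta$. The rank-one elements of $\mathcal C$ form the set $\mathcal M$. The orthogonal projections onto $\mathcal Q$ and $\mathcal P^m$ are $\Pi$ and $\Pi_+$, and $\mathbf 1$ is the vector of ones. For $K\succ0$, the Fisher inner product is
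$$\langle X,Y\rangle_K=\operatorname{tr}\int K^{-1}XK^{-1}Y .$$

## II. Problem Formulation

### A. One-factor Models

As in [1], the manifest process is zero mean, stationary and Gaussian, with spectral density $K^{-1}$. Here $K=\Sigma-\Lambda\succ0$, with $\Sigma\in\mathcal Q$ and $\Lambda\in\mathcal C$. The support of $\Sigma$ is the manifest graph, and the rank of $\Lambda$ is the number of latent variables. We take the true model from the set of *one-factor models*
$$\Theta=\{(\Sigma,\Lambda)\in\mathcal D\times\mathcal M:\ \Sigma-\Lambda\succ0\},$$
with its relative topology.

Call $g\in\mathcal P^m$ *regular* if its entries have no common complex zero and at least one of them has degree $n$. For $m\ge2$, almost every $g$ is regular. The following standard lemma is proved in Appendix A.

**Lemma 2.1.** *Every $\Lambda\in\mathcal M$ equals $gg^*$ for some $g\in\mathcal P^m$. If $g$ is regular, then near $\Lambda$ the set $\mathcal M$ is a smooth manifold, parametrized by a neighborhood of $g$, with tangent space $\mathcal T_\Lambda=\{yg^*+gy^*: y\in\mathcal P^m\}$.*

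### B. Regularized Estimators

Let $\hat\Phi\in\mathcal Q$ be the correlogram formed from the sample covariance lags $0,\dots,n$ of a record of length $N$. Put $\ell(K)=\langle K,\hat\Phi\rangle-\int\log\det K$. For $\lambda,\gamma>0$, consider
$$\min_{\Sigma\in\mathcal Q,\ \Lambda\in\mathcal C,\ \Sigma-\Lambda\succ0}\ \ \ell(\Sigma-\Lambda)+\lambda\big(\gamma\phi_1(\Sigma)+\phi(\Lambda)\big).\tag{1}$$
If $\Sigma=\sum_j S_jz^{-j}$, the sparsity penalty is
$$\phi_1(\Sigma)=\sum_{k>h}\max\Big\{|(S_0)_{kh}|,\ \max_{j\ne0}2|(S_j)_{kh}|\Big\}.$$
It ignores the diagonal and is a norm on the off-diagonal part. The choice $\phi(\Lambda)=\operatorname{tr}\int\Lambda$ gives the program by which [1] selects the graph and the number of latent variables.

**Definition 2.1.** A *convex penalty* is a convex function $\phi:\mathcal Q\to\mathbb R$, depending on neither $N$ nor the data, such that $\phi(\Lambda)>\phi(0)$ for all $\Lambda\in\mathcal M$.

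The trace, any trace with a fixed positive definite frequency weighting, and any norm on $\mathcal Q$ are convex penalties.

Given a solution $(\hat\Sigma,\hat\Lambda)$ of (1), we write
$$\hat K=\hat\Sigma-\hat\Lambda,\qquad \Xi=\Pi(\hat\Phi-K^{-1}),\qquad \Omega=\Pi(\hat\Phi-\hat K^{-1}).$$
Thus $\Xi$ is the sampling error and $\Omega=\nabla\ell(\hat K)$. The only probabilistic input is the central limit theorem for sample covariances [18]. It states that $\sqrt N\,\Xi$ has a centered Gaussian limit, with
$$\sqrt N\langle\Xi,Z\rangle\ \Rightarrow\ \mathcal N\big(0,\,2\langle Z,Z\rangle_K\big),\qquad Z\in\mathcal Q.\tag{2}$$

## III. Arbitrary Convex Penalties

**Theorem 3.1.** *Let $n\ge1$ and $m\ge4$, and let $\phi$ be a convex penalty. Let $v\in\mathbb R^m$ have no zero entry, and let $(\Sigma_0,\Lambda_0)\in\Theta$ with*
$$\Lambda_0=vv^T\ \text{ if } n\ge2,\qquad \Lambda_0=|1+z|^2vv^T\ \text{ if } n=1 .$$
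*Every neighborhood of $(\Sigma_0,\Lambda_0)$ in $\Theta$ contains a nonempty open set $\mathcal O\subset\Theta$ with the following property. Let $E_N(\lambda_0)$ be the event that (1) has a solution in $\mathcal O$ for some $\lambda>\lambda_0$ and some $\gamma>0$. For every true model in $\mathcal O$,*
$$\limsup_{N\to\infty}\mathbb P\big(E_N(0)\big)\le\tfrac12,\qquad\text{and}\qquad \mathbb P\big(E_N(\lambda_N)\big)\to0\ \text{ if }\sqrt N\lambda_N\to\infty .$$

These probabilities may be read as outer probabilities. An estimate with the right graph and rank lies in $\Theta$, so it lies in $\mathcal O$ once it is close enough to the truth. Hence no rule for choosing $(\lambda,\gamma)$ makes the solution of (1) consistent in both structure and parameters.

**Remark 3.1.** The theorem also covers minimizing the penalty under an upper bound on $\ell$, in the spirit of [4], whenever that bound has a positive multiplier. It does not cover penalties reweighted from the data. Nor does it exclude rank-one solutions far from the truth.

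### A. A Criterion for Failure

Let $\mathcal T\subset\mathcal Q$ be a subspace with $\mathcal T\cap\mathcal D=\{0\}$. Project $X\in\mathcal Q$ onto $\mathcal D\oplus\mathcal T$ orthogonally for $\langle\cdot,\cdot\rangle_K$, and call the $\mathcal T$-component $\pi_{K,\mathcal T}(X)$. This is continuous in $(K,\mathcal T,X)$ and real analytic in $K$. It does not change when $K$ is multiplied by a positive number.

**Proposition 3.1.** *Let $(\Sigma_\bullet,\Lambda_\bullet)\in\Theta$ with $\Lambda_\bullet=gg^*$, where $g$ is regular and $y\mapsto\phi(yy^*)$ is differentiable at $g$. Put $\mathcal T=\mathcal T_{\Lambda_\bullet}$ and assume $\mathcal T\cap\mathcal D=\{0\}$. Suppose that $\Lambda'\in\mathcal C$ and $G\in\partial\phi(\Lambda_\bullet)$ satisfy $\Lambda'-\Lambda_\bullet\notin\mathcal D+\mathcal T$ and*
$$\big\langle G,\ \pi_{\Sigma_\bullet-\Lambda_\bullet,\mathcal T}(\Lambda'-\Lambda_\bullet)\big\rangle>\phi(\Lambda')-\phi(\Lambda_\bullet).\tag{3}$$
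*Then every sufficiently small open neighborhood $\mathcal O$ of $(\Sigma_\bullet,\Lambda_\bullet)$ in $\Theta$ has the property stated in Theorem 3.1.*

Appendix B contains the proof. It remains to find, for an arbitrary $\phi$, a point at which (3) holds.

### B. Two Nearly Tangent Sheets

Define $a,b\in\mathcal P$ by
$$\begin{aligned}&a=1+z,&&b=1-z,&&\text{if } n=1,\\ &a=zc,&&b=(1-z^2)c,&&\text{if } n\ge2,\end{aligned}$$
where $c=1+\kappa z^{n-2}$ and $0<\kappa<1$. In both cases $a\bar b$ is purely imaginary. Therefore $a_\pm=a\pm tb$ satisfy
$$|a_+|^2=|a_-|^2=|a|^2+t^2|b|^2 .\tag{4}$$
So $a_+\mathbf 1$ and $a_-\mathbf 1$ are factors of the same element of $\mathcal M$. As $t\to0$, this element tends to $\Lambda_a:=|a|^2\mathbf 1\mathbf 1^T$.

For a subspace $\mathcal A'\subset\mathcal L$, let
$$\mathcal T(\mathcal A')=\big\{(\alpha_k+\bar\alpha_h+p)_{k,h=1}^m:\ \alpha_1,\dots,\alpha_m\in\mathcal A',\ p\in\mathcal S_n\big\}.$$
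With $e=(1,0,\dots,0)$, set
$$\mathcal A=\bar a\mathcal P,\qquad\mathcal T_a=\mathcal T(\mathcal A),\qquad w=z^n\bar b,\qquad\Psi_0=(e_kw+e_h\bar w)_{k,h}.$$

**Lemma 3.1.** *Let $m\ge3$. For all small $t>0$, the differential of $g\mapsto gg^*$ at $a_\pm\mathbf 1$ is injective. Its image $\mathcal T_\pm$ tends to $\mathcal T_a$ as $t\to0$. Moreover,*
$$\mathcal T_a\cap\mathcal D=\{0\},\qquad\Psi_0\notin\mathcal D+\mathcal T_a,\qquad\mathcal T_a+\mathbb R\Psi_0\subset\mathcal T_++\mathcal T_- .$$

Appendix C contains the proof. The lemma says that the two sheets become tangent, while one can still pass from one to the other in the fixed transversal direction $\Psi_0$.

### C. Varying the Diagonal Part

The penalty does not depend on the diagonal part $\Sigma$, but the Fisher inner product does. The next lemma, proved in Appendix D, shows that this dependence is rich enough.

**Lemma 3.2.** *Let $m\ge4$ and $B(\Sigma)=\pi_{\Sigma-\Lambda_a,\mathcal T_a}(\Psi_0)$. For every nonempty open set $\mathcal U\subset\{\Sigma\in\mathcal D:\Sigma\succ\Lambda_a\}$,*
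$$\Lambda_a\in\operatorname{span}\{B(\Sigma)-B(\Sigma'):\ \Sigma,\Sigma'\in\mathcal U\}.$$

**Proof of Theorem 3.1.** Congruence by $\operatorname{diag}(v)^{-1}$ preserves $\Theta$, the Fisher inner products, the class of convex penalties and the hypotheses of Proposition 3.1. We may therefore take $v=\mathbf 1$. Choose $\kappa$ small and an open set $\mathcal U\ni\Sigma_0$ so that $\mathcal U\times\{\Lambda_a\}$ lies in the interior of the given neighborhood.

*Step 1: a direction.* By Lemma 3.2, there are finitely many $\Sigma_i\in\mathcal U$ such that $\Lambda_a$ is a linear combination of the elements $B(\Sigma_i)-B_{\rm av}$. Here $B_{\rm av}$ is the average of the $B(\Sigma_i)$. These elements sum to zero, so a common constant can be added to the coefficients. With $\Psi=\Psi_0-B_{\rm av}$, we obtain numbers $c_i^\pm>0$ such that
$$\sum_ic_i^\pm\,\pi_{\Sigma_i-\Lambda_a,\mathcal T_a}(\pm\Psi)=\Lambda_a.\tag{5}$$

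*Step 2: a point on each sheet.* By Lemma 3.1, $\Psi=F_--F_+$ with $F_\pm\in\mathcal T_\pm$. Let $y_\pm$ be the preimage of $F_\pm$ under the differential, and put
$$g_\pm=a_\pm\mathbf 1+\varepsilon y_\pm,\qquad\Lambda_\pm=g_\pm g_\pm^*.$$
By (4), $(\Lambda_--\Lambda_+)/\varepsilon\to\Psi$ as $\varepsilon\to0$.

The map $y\mapsto\phi(yy^*)$ is locally Lipschitz, hence differentiable almost everywhere. After a perturbation of size $o(\varepsilon)$, both $g_\pm$ are regular and are points of differentiability. Let $t\to0$, with $\varepsilon$ small enough for each $t$. Then
$$\Lambda_\pm\to\Lambda_a,\qquad\mathcal T_{\Lambda_\pm}\to\mathcal T_a,\qquad(\Lambda_\mp-\Lambda_\pm)/\varepsilon\to\pm\Psi\notin\mathcal D+\mathcal T_a .$$
Eventually, then, $\mathcal T_{\Lambda_\pm}\cap\mathcal D=\{0\}$ and $\Lambda_\mp-\Lambda_\pm\notin\mathcal D+\mathcal T_{\Lambda_\pm}$. Also, every $(\Sigma_i,\Lambda_\pm)$ lies in the interior of the given neighborhood.

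*Step 3: one of the points fails.* By (5),
$$Y_\pm:=\varepsilon^{-1}\sum_ic_i^\pm\,\pi_{\Sigma_i-\Lambda_\pm,\mathcal T_{\Lambda_\pm}}(\Lambda_\mp-\Lambda_\pm)\ \to\ \Lambda_a .$$
Take $G_\pm\in\partial\phi(\Lambda_\pm)$. These subgradients are bounded, so
$$\langle G_\pm,Y_\pm\rangle=\langle G_\pm,\Lambda_\pm\rangle+o(1)\ge\phi(\Lambda_a)-\phi(0)+o(1)>0 .$$
Thus, for each sign, some index $i$ makes the left side of (3) positive when $(\Sigma_\bullet,\Lambda_\bullet,\Lambda')=(\Sigma_i,\Lambda_\pm,\Lambda_\mp)$. For at least one sign, the right side $\phi(\Lambda_\mp)-\phi(\Lambda_\pm)$ is nonpositive. Proposition 3.1 applies at that point. ∎

## IV. The Trace Penalty

In this section $\phi(\Lambda)=\operatorname{tr}\int\Lambda$, $v=\mathbf 1/\sqrt m$ and $0<\eta<1$. When $m\ge n+1$, we fix orthonormal vectors $u_1,\dots,u_n\in v^\perp$ and define
$$s=\sum_{k=1}^n\Big(1-\frac k{n+1}\Big)(z^k+z^{-k})\,u_k .$$

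**Theorem 4.1.** *Let $n\ge0$, $m\ge3$ and $\gamma>2/(m-1)$. Let $\lambda=\lambda_N\to0$ with $\sqrt N\lambda_N\to\infty$.*

*(i) There is a neighborhood of $(I,\eta vv^T)$ in $\Theta$ such that, for each true model in it, the following holds with probability tending to one. Program (1) has a solution, and every solution satisfies*
$$\hat\Sigma\in\mathcal D,\qquad\|\hat\Sigma-\Sigma\|+\|\hat\Lambda-\Lambda\|\le C\lambda,\qquad1\le\operatorname{rank}\hat\Lambda\le n+1,$$
*where $C$ depends only on the model.*

*(ii) Let $n\ge1$ and $m\ge n+1$. If the true model is $(I+\delta\operatorname{diag}(s),\ \eta vv^T)$ with $\delta>0$ small enough, then with probability tending to one every solution has $\operatorname{rank}\hat\Lambda=n+1$.*

For $n=0$, part (i) gives the correct rank on a whole neighborhood, as in [2]. Theorem 3.1 shows that no convex penalty achieves this when $n\ge2$ and $m\ge4$. For $m=n+1\ge3$, part (ii) says that one latent variable produces an estimate of full rank.

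### A. The Dual Variable

Call a deterministic sequence of data and parameters *admissible* if $\lambda\to0$ and $\Xi/\lambda\to0$. By (2), it suffices to show that each assertion holds eventually along every admissible sequence.

Every element of $\mathcal C$ is a sum of $m(n+1)$ terms $g_ig_i^*$ with $g_i\in\mathcal P^m$ [1, Lemma 3.1]. Let $\mathcal V$ be the set of $V\in\mathcal Q$ whose diagonal entries equal $1$ and whose quadratic form $g\mapsto\langle V,gg^*\rangle$ is positive semidefinite on $\mathcal P^m$. The matrix of this form is the block Toeplitz matrix of $V$. It has unit diagonal, so $\mathcal V$ is compact. Put
$$P_0=I-vv^T,\qquad V_0=\tfrac m{m-1}P_0,\qquad\hat V=I-\Omega/\lambda .$$

**Proposition 4.1.** *Let $m\ge3$, $\gamma>2/(m-1)$ and $\varepsilon>0$. For every true model close enough to $(I,\eta vv^T)$, the following holds eventually along every admissible sequence. Solutions of (1) exist and are exactly the minimizers under the additional constraint $\Sigma\in\mathcal D$. Each satisfies $\|\hat\Sigma-\Sigma\|+\|\hat\Lambda-\Lambda\|\le C\lambda$, together with*
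$$\hat V\in\mathcal V,\qquad\langle\hat V,\hat\Lambda\rangle=0,\qquad\|\hat V-V_0\|<\varepsilon,\tag{6}$$
$$\Pi\big(K^{-1}(\hat K-K)K^{-1}\big)=\lambda(I-\hat V)+o(\lambda).\tag{7}$$

Appendix E contains the proof. Changing $\gamma$ cannot help in part (ii), since any solution with the correct graph is one of these same constrained minimizers.

### B. A Rigid Completion Problem

A *family* is a list of $m(n+1)$ pairs $(a_i,b_i)\in\mathcal P\times\mathcal P^m$ with $v^Tb_i=0$. It represents $\sum_ig_ig_i^*$, where $g_i=a_iv+b_i$. Its *marginals* are
$$p=\sum_i|a_i|^2,\qquad W=\sum_ib_i\bar a_i .$$

Let $y=\sum_{k=1}^n(z^k+z^{-k})u_k$. The *reference family* consists of
$$a_i^\circ=z^i/\sqrt{n+1},\qquad b_i^\circ=\Pi_+(ya_i^\circ),\qquad 0\le i\le n,$$
padded with zeros. Counting terms shows that its marginals are $(1,s)$ and that $\sum_i\|b_i^\circ\|^2=n$. The map from families to marginals is a submersion at the reference family. Indeed, varying $a_0$ gives every variation of $p$, and varying the $b_i$ gives every variation of $W$.

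**Lemma 4.1.** *Suppose that a family has marginals $(1,s)$ and $\sum_i\|b_i\|^2\le n$. Then the coefficient vectors of the $a_i$ satisfy $\sum_ia_ia_i^T=I/(n+1)$, and the family represents an element of rank $n+1$.*

Appendix F contains the proof.

**Proof of Theorem 4.1.** (i) Write $\hat\Lambda=\sum_i g_ig_i^*$. By (6), every $g_i$ lies in the kernel of the form of $\hat V$. The form of $V_0$ has kernel $\mathcal Pv$, of dimension $n+1$. For small $\varepsilon$, the kernel for $\hat V$ has no larger dimension. Hence $\operatorname{rank}\hat\Lambda\le n+1$. The other assertions follow from Proposition 4.1.

(ii) *Step 1: minimality.* Decompose $g_i=a_iv+b_i$, so that $p=v^T\hat\Lambda v$ and $W=P_0\hat\Lambda v$. For all $\Lambda'\in\mathcal C$ we have $\langle\hat V,\Lambda'\rangle\ge0=\langle\hat V,\hat\Lambda\rangle$. Therefore this family minimizes
$$\sum_i\langle\hat V,b_ib_i^*\rangle=\Big(\tfrac m{m-1}+O(\varepsilon)\Big)\sum_i\|b_i\|^2\tag{8}$$
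among all families with the same marginals.

We have $p\to\eta$ and $W=O(\lambda)$. Choose $a_i'\to\sqrt\eta\,a_i^\circ$ with $\sum_i|a_i'|^2=p$. The linear equation $\sum_i b_i'\bar a_i'=W$ then has a solution of size $O(\lambda)$. Minimality gives $\sum_i\|b_i\|^2=O(\lambda^2)$, that is,
$$P_0\hat\Lambda P_0=O(\lambda^2).\tag{9}$$

*Step 2: the bias.* Let $(\Delta_\Sigma,\Delta_\Lambda,V)$ be a cluster point of $\big((\hat\Sigma-\Sigma)/\lambda,\ (\hat\Lambda-\Lambda)/\lambda,\ \hat V\big)$. By (9), $\Delta_\Lambda$ belongs to
$$\mathcal T_0=\{X\in\mathcal Q:P_0XP_0=0\}.$$
Since $m\ge3$, we have $\mathcal T_0\cap\mathcal D=\{0\}$.

By (6), $\langle V,vv^T\rangle=0$. So every $z^jv$ with $0\le j\le n$ lies in the kernel of the form of $V$, and hence $V\perp\mathcal T_0$. It follows that $V-V_0\perp\mathcal D+\mathcal T_0$. By (7), $\Delta_\Sigma-\Delta_\Lambda$ is therefore the $\langle\cdot,\cdot\rangle_K$-orthogonal projection of the function $K(I-V_0)K$ onto $\mathcal D\oplus\mathcal T_0$.

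Write $K=K_0+\delta S$, with $K_0=I-\eta vv^T$ and $S=\operatorname{diag}(s)$. Then
$$(I-V_0)K_0=-\tfrac1{m-1}I+\mu vv^T,\qquad\mu=\tfrac m{m-1}-\eta>0,$$
and consequently
$$K(I-V_0)K=K_0(I-V_0)K_0-\tfrac{2\delta}{m-1}S+\delta\mu(Svv^T+vv^TS)+O(\delta^2).$$
The first term lies in $\operatorname{span}\{I,vv^T\}$, the second in $\mathcal D$ and the third in $\mathcal T_0$. Since $Sv=s/\sqrt m$, every cluster point of $W/\lambda$ has the form
$$P_0\Delta_\Lambda v=-\frac{\delta\mu}{\sqrt m}\big(s+O(\delta)\big).\tag{10}$$

*Step 3: rigidity.* Suppose that (ii) fails for a sequence $\delta\to0$. For each $\delta$, select a solution of rank at most $n$ far enough along an admissible sequence. By Proposition 4.1 and (10), we can arrange that
$$\hat V\to V_0,\qquad p\to\eta,\qquad-\frac{\sqrt m}{\lambda\delta\mu}W\to s .$$
Multiply all $a_i$ by one nonzero number and all $b_i$ by another, so that the marginals tend to $(1,s)$. This preserves the rank and the minimality of (8).

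By the submersion property, families with the same marginals can be chosen converging to the reference family. Hence $\limsup\sum_i\|b_i\|^2\le n$. A subsequence of our families then converges to one with marginals $(1,s)$, with $\sum_i\|b_i\|^2\le n$, and with rank at most $n$. This contradicts Lemma 4.1. ∎

**Remark 4.1.** In [1] the latent variables are read from the Gram matrix $L=\sum_ig_ig_i^T$ of the coefficient vectors. The compactness argument of Step 3 shows that, in case (ii), $L$ has $n+1$ eigenvalues arbitrarily close to $\eta/(n+1)$ when $\delta$ is small and $N$ is large. Discarding small eigenvalues of $L$ therefore does not correct the count.

**Remark 4.2.** Thresholding the spectrum does correct it, as for reduced-rank regression in [17]. On the neighborhood in (i), Weyl's inequality shows that exactly one ordered eigenvalue of $\hat\Lambda$ has integral above $\sqrt{\lambda_N}$, with probability tending to one. For $n\ge2$ and $m\ge4$, the set $\mathcal O$ of Theorem 3.1 can be placed inside this neighborhood. The failure there is thus a limitation of convex regularization, since the data do determine the structure.

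## V. Examples

### A. The Two Sheets for $n=2$

Take the loadings $g_k=z+t_k(1-z^2)$. Then
$$\Lambda_{kh}=1+t_kt_h|1-z^2|^2+(t_h-t_k)(z-z^{-1}).$$
The choices $t_k=\pm t+\varepsilon e_k$ give two curves in $\mathcal M$ that meet at $\varepsilon=0$. Both leave the meeting point at a speed of order one. Their difference is only $2t\varepsilon(e_k+e_h)|1-z^2|^2$, so they cross at an angle of order $t$.

### B. One Latent Variable Reported as Two

Let $n=1$, $m=3$, $\Lambda=\eta vv^T$ and
$$\Sigma=\operatorname{diag}(1+\delta\cos\vartheta,\ 1-\delta\cos\vartheta,\ 1),$$
with $\delta>0$ small. With the tuning of Theorem 4.1, the estimate has rank two with probability tending to one.

By (10), shrinkage tilts the loading from $v$ towards $v+\varepsilon\cos\vartheta\,u$, where $u=(1,-1,0)^T/\sqrt2$. The outer product of this vector has degree two, so it is not available in $\mathcal Q$. The completion selected by Lemma 4.1 is
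$$vv^T+\varepsilon\cos\vartheta\,(uv^T+vu^T)+\varepsilon^2uu^T,$$
whose determinant on the plane of $v$ and $u$ is $\varepsilon^2\sin^2\vartheta$.

## VI. Conclusions

We studied the S+L program on AR models with one latent variable and no manifest edges. For $n\ge1$ and $m\ge4$, no convex penalty in the sense of Definition 2.1 is consistent in both structure and parameters on all such models, however it is tuned. Near the symmetric static model, and with standard tuning, the worst case for the trace is exactly $n+1$ latent variables when $m\ge\max(3,n+1)$. Consistent structure recovery thus needs a further ingredient, such as thresholding the estimated spectrum. We have not determined whether data-dependent reweighting of the penalty suffices.

## Appendix

### A. Proof of Lemma 2.1

Over $\mathbb R(z)$, the column space of $\Lambda$ is spanned by a polynomial vector $\tilde g$ with coprime entries. Since $\Lambda=\Lambda^*$, we have $\Lambda=p\,\tilde g\tilde g^*$ with $p$ rational. Choose a polynomial vector $q$ with $q^T\tilde g=1$. Then $p=q^T\Lambda\bar q$ is a nonnegative Laurent polynomial.

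The Fejér–Riesz theorem gives $p=|\beta|^2$ with $\beta(0)\ne0$. Put $g=\beta\tilde g$. As $g(0)\neq0$, the coefficient of $z^{\deg g}$ in $gg^*$ is nonzero. Hence $\deg g\le n$.

Now let $g$ be regular. Any $y\in\mathcal P^m$ parallel to $g$ is a polynomial multiple of $g$ by coprimality, and a constant multiple by degree. Therefore $yy^*=gg^*$ forces $y=\pm g$, and $yg^*+gy^*=0$ forces $y=0$. The map $y\mapsto yy^*$ is thus an immersion at $g$ with fiber $\{\pm g\}$. It is also proper, because $\|y\|^2=\operatorname{tr}\int yy^*$. The claim follows. ∎

### B. Proof of Proposition 3.1

Let $\mathcal O$ have diameter $\delta$, and suppose that the true model and a solution both lie in $\mathcal O$. Put $d=\|\hat\Sigma-\Sigma\|+\|\hat\Lambda-\Lambda\|$. Assume $\|\Xi\|\le\delta$, which holds with probability tending to one. The implied constants below do not depend on $\lambda$, $\gamma$ or small $\delta$.

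Optimality in the diagonal of $\Sigma$ gives $\Omega\perp\mathcal D$. Optimality in $\Lambda$ gives $\hat G\in\partial\phi(\hat\Lambda)$ such that $\Omega-\lambda\hat G$ is normal to $\mathcal C$ at $\hat\Lambda$. Since $\mathcal M\subset\mathcal C$,
$$\langle\Omega,X\rangle=\lambda\langle\hat G,X\rangle\ \ (X\in\mathcal T_{\hat\Lambda}),\qquad\langle\Omega,\Lambda'-\hat\Lambda\rangle\le\lambda\big(\phi(\Lambda')-\phi(\hat\Lambda)\big).\tag{11}$$
Expanding $\hat K^{-1}$ gives
$$\langle\Omega,X\rangle=\langle\Xi,X\rangle+\langle\hat K-K,X\rangle_K+O(d^2)\|X\|.\tag{12}$$
In particular, $\|\Omega\|=O(\|\Xi\|+d)$.

By Lemma 2.1, $\hat\Lambda-\Lambda$ is within $O(d^2)$ of both $\mathcal T_\Lambda$ and $\mathcal T_{\hat\Lambda}$. Transversality to $\mathcal D$ then gives $d=O(\|\hat K-K\|)$. Taking $X=\hat K-K$ in (12) and using (11), we get $d^2=O(\lambda d+\|\Xi\|d+d^3)$. Hence
$$d=O(\lambda+\|\Xi\|).\tag{13}$$

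Write $\Lambda'-\Lambda=D+B+Z$, where $D\in\mathcal D$, $B=\pi_{K,\mathcal T_\Lambda}(\Lambda'-\Lambda)$, and $Z$ is $\langle\cdot,\cdot\rangle_K$-orthogonal to $\mathcal D+\mathcal T_\Lambda$. The element $Z$ is deterministic, and it is nonzero for small $\delta$.

The element $B$ is within $O(d)$ of $\mathcal T_{\hat\Lambda}$, and $\langle\hat K-K,Z\rangle_K=O(d^2)$. So (11) and (12) yield
$$\langle\Omega,\Lambda'-\hat\Lambda\rangle=\lambda\langle\hat G,B\rangle+\langle\Xi,Z\rangle+O\big(d(\lambda+d+\|\Xi\|)\big).$$
By (13) and $d+\|\Xi\|=O(\delta)$, the remainder is $O(\delta\lambda+\|\Xi\|^2)$.

For every $G'\in\partial\phi(\Lambda_\bullet)$, the function $y\mapsto\phi(yy^*)-\langle G',yy^*\rangle$ is minimized at $g$. Differentiability at $g$ implies that all such $G'$ agree on $\mathcal T$. The subdifferential is locally bounded and outer semicontinuous. Hence (3) provides $c_0>0$ such that, for small $\delta$,
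$$\langle\hat G,B\rangle\ge\phi(\Lambda')-\phi(\hat\Lambda)+2c_0 .$$
Combining these estimates with the inequality in (11), and decreasing $\delta$ once more, we obtain
$$\langle\Xi,Z\rangle\le-c_0\lambda+O(\|\Xi\|^2).$$
Multiply by $\sqrt N$. By (2), the left side has a nondegenerate centered Gaussian limit, while $\sqrt N\|\Xi\|^2\to0$ in probability. Both probability bounds follow. ∎

### C. Proof of Lemma 3.1

For small $t>0$, the polynomial $a_\pm$ has degree $n$ and a nonzero constant term. Moreover, no two of its zeros, equal or not, have product $1$. For $n=1$, the only zero is $-(1\pm t)/(1\mp t)$. For $n\ge2$, the zeros of $z\pm t(1-z^2)$ have product $-1$ and tend to $0$ and $\infty$, while those of $c$ are fixed and lie outside the closed unit disc.

Thus $a_\pm$ and $z^n\bar a_\pm$ are coprime. If $f\in\mathcal P$ satisfies $f\bar a_\pm+a_\pm\bar f=0$, then $a_\pm$ divides $f$. So $f$ is a real multiple of $a_\pm$, and hence $f=0$. The map $f\mapsto f\bar a_\pm+a_\pm\bar f$ is therefore a bijection from $\mathcal P$ to $\mathcal S_n$.

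The differential at $a_\pm\mathbf 1$ is $y\mapsto(y_k\bar a_\pm+a_\pm\bar y_h)_{k,h}$. Its diagonal entries show that it is injective, and the bijection shows that its image is $\mathcal T(\bar a_\pm\mathcal P)$.

In the definition of $\mathcal T(\cdot)$ we may normalize $\alpha_m=0$, after which the parametrization is injective. Since $\bar a_\pm\mathcal P\to\mathcal A$, we get $\mathcal T_\pm\to\mathcal T_a$. Furthermore,
$$\mathcal T_++\mathcal T_-=\mathcal T(\bar a\mathcal P+\bar b\mathcal P)\supset\mathcal T_a+\mathbb R\Psi_0 .$$

Suppose that $\alpha_k+\bar\alpha_h+p=0$ for all $k\neq h$ in an index set of size at least three. Then the $\alpha_k$ are equal on that set, and the identity also holds for $k=h$. This proves $\mathcal T(\mathcal L)\cap\mathcal D=\{0\}$.

Consequently $\Psi_0\in\mathcal D+\mathcal T_a$ would imply $\Psi_0\in\mathcal T_a$, and then $w=(\Psi_0)_{1m}-(\Psi_0)_{2m}\in\mathcal A$. This is false. For $n=1$, the elements of $\mathcal A$ vanish at $-1$ and $w$ does not. For $n\ge2$, $w$ contains the power $z^n$ and no element of $\mathcal A$ does. ∎

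### D. Proof of Lemma 3.2

Let $\mathcal B$ be the span in the statement. The map $B$ is analytic on the convex set $\{\Sigma\in\mathcal D:\Sigma\succ\Lambda_a\}$. A linear functional of $B$ that is constant on $\mathcal U$ is therefore constant on the whole set. So $\mathcal B$ contains all differences of values of $B$, and their limits.

*Step 1: a diagonal metric.* Replace $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)\succ0$ by $\tau\Sigma$, and let $\tau\to\infty$. Then $B(\tau\Sigma)$ tends to the minimizer over $X\in\mathcal T_a$ of
$$\sum_{k\ne h}\int\frac{|(\Psi_0-X)_{kh}|^2}{\sigma_k\sigma_h}.\tag{14}$$
Differences of such minimizers belong to $\mathcal B$.

*Step 2: isolating one node.* For positive $\rho\in\mathcal S_{2n}$, let $R_\rho$ be the orthogonal projection onto $\mathcal A$ for the weight $1/\rho$. Fix $k$ and positive $\sigma,\sigma'\in\mathcal S_n$. Put $\sigma_h=\sigma'$ for $h\ne k$, put $\sigma_k=\tau\sigma$, and let $\tau\to\infty$. The minimizer of the strictly convex quadratic (14) converges. Its limit minimizes first the terms not involving $k$, and then the remaining terms.

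Let $J_k(\alpha)\in\mathcal T_a$ have $\alpha_k=\alpha$ and all other parameters zero. Since $m-1\ge3$, the observation in Appendix C shows that the first-stage minimizers form a set $X^0+J_k(\mathcal A)$. The element $X^0$ does not depend on $\sigma$. The limit is thus $X^0+J_k(R_{\sigma\sigma'}f)$, where $f$ is the average of $(\Psi_0-X^0)_{kh}$ over $h\ne k$.

Let $(\alpha_h,p)$ be parameters of $X^0$. Let $\alpha'$ and $e'$ be the averages of $\alpha_h$ and $e_h$ over $h\ne k$. First-stage optimality in $p$ gives $e'(w+\bar w)=\alpha'+\bar\alpha'+p$. Hence
$$f=(e_k-e')w+\alpha'-\alpha_k\in(e_k-e')w+\mathcal A .$$
The number $e_k-e'$ equals $1$ or $-1/(m-1)$. Varying $\sigma$, we conclude that
$$J_k(R_{\sigma\sigma'}w-R_{\tilde\sigma\sigma'}w)\in\mathcal B$$
for all positive $\sigma,\tilde\sigma,\sigma'\in\mathcal S_n$.

Changing one factor at a time gives $J_k(R_\rho w-R_1w)\in\mathcal B$ for every product $\rho=\sigma\sigma'$. These products contain an open subset of $\mathcal S_{2n}$: the polynomials in $\cos\vartheta$ that are positive on the circle and have $2n$ distinct real roots. By analyticity in $\rho$, we get $J_k(\mathcal A_0)\subset\mathcal B$, where
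$$\mathcal A_0=\operatorname{span}\{R_\rho w-R_1w:\ \rho\in\mathcal S_{2n},\ \rho>0\}.$$
Since $\sum_kJ_k(|a|^2)=2\Lambda_a$, it remains to show that $|a|^2\in\mathcal A_0$.

*Step 3: a scalar computation.* Let $d\in\mathcal A$ be orthogonal to $\mathcal A_0$, and put $r=w-R_1w$. Differentiating the normal equations along $\rho=1+\varepsilon q$ gives
$$\int q\operatorname{Re}(r\bar d)=0\qquad\text{for all }q\in\mathcal S_{2n}.$$
The choice $q=\operatorname{Re}(r\bar d)$ shows that $\operatorname{Re}(r\bar d)\equiv0$.

If $n=1$, then $r$ is a nonzero multiple of the real function $z-1+z^{-1}$. So $\operatorname{Re}d\equiv0$, and $d\perp|a|^2$.

If $n\ge2$, write $d=\bar a\psi$ with $\psi\in\mathcal P$, and $r=\bar a\chi$. The polynomial $\chi$ is monic of degree $n+1$ and orthogonal to $\mathcal P$ for the weight $|c|^2$. The zeros of such an orthogonal polynomial lie in the open unit disc [19, Theorem 11.4.1]. Hence $\chi$ is coprime to $z^{n+1}\bar\chi$. The identity $\chi\bar\psi+\bar\chi\psi=0$ then forces $\chi$ to divide $\psi$, so $d=0$.

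In both cases $d\perp|a|^2$. As $|a|^2\in\mathcal A$, this proves $|a|^2\in\mathcal A_0$. ∎

### E. Proof of Proposition 4.1

The block Toeplitz matrix of $\hat\Phi$ is eventually positive definite, so (1) has a solution for every $\gamma$ [1, Proposition 3.3]. The optimality conditions give
$$\hat V\in\mathcal V,\qquad\langle\hat V,\hat\Lambda\rangle=0,\qquad\gamma\phi_1(\hat\Sigma)=-\langle I-\hat V,\hat\Sigma\rangle .$$
Because $\mathcal V$ is compact, there is a value $\gamma_1$ for which the last identity forces $\hat\Sigma\in\mathcal D$. The solutions for $\gamma_1$ are then exactly the minimizers over $\Sigma\in\mathcal D$. We study these first.

*Step 1: linearization.* The map $K\mapsto\Pi K^{-1}$ is the gradient of a strictly concave function, so it is injective. Its derivative is $-\mathcal I$, where $\mathcal IX=\Pi(K^{-1}XK^{-1})$ is invertible. Since $\Pi\hat K^{-1}-\Pi K^{-1}=\Xi-\lambda(I-\hat V)$, the inverse function theorem gives (7). In particular, $\hat K-K=O(\lambda)$.

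*Step 2: the error bound.* We use the static certificate of [20] at each frequency. Let $P(\vartheta)$ be the orthogonal projector onto $\ker\Lambda(e^{i\vartheta})$, which is uniformly close to $P_0$. The matrix $(|P_{kh}|^2)$ is then close to $(1-2/m)I+\mathbf 1\mathbf 1^T/m^2\succ0$.

Solve $\sum_h|P_{kh}|^2\nu_h=1$ for $\nu(\vartheta)$. Each $\nu_h$ is close to $m/(m-1)$. The function $U=P\operatorname{diag}(\nu)P$ has unit diagonal and is close to $V_0$. It also satisfies $U\succeq P$ and $U\Lambda=0$. Therefore
$$\langle U-\hat V,\hat K-K\rangle=-\langle U,\hat\Lambda\rangle-\langle\hat V,\Lambda\rangle.\tag{15}$$
Both inner products on the right are nonnegative, so $\operatorname{tr}\int P\hat\Lambda P=O(\lambda)$. Hence
$$P(\hat\Sigma-\Sigma)P=P(\hat K-K)P+P\hat\Lambda P$$
has integral norm $O(\lambda)$. For real diagonal $D$, the squared Frobenius norm of $PDP$ is $\sum_{k,h}|P_{kh}|^2D_{kk}D_{hh}$, a uniformly positive definite form. Thus $\hat\Sigma-\Sigma=O(\lambda)$, and the same bound follows for $\hat\Lambda-\Lambda$.

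*Step 3: locating $\hat V$.* By (7) and (15), every cluster point $V$ of $\hat V$ satisfies
$$\langle V,\Lambda\rangle=0,\qquad\langle U-V,\mathcal I^{-1}(I-V)\rangle\le0 .$$
Let the true model tend to $(I,\eta vv^T)$, and let $V'$ be a limit of such points $V$. With $K_0=I-\eta vv^T$, we get
$$\langle V',vv^T\rangle=0,\qquad\langle V_0-V',K_0(I-V')K_0\rangle\le0 .$$
The matrix $K_0(I-V_0)K_0$ lies in $\operatorname{span}\{I,vv^T\}$, which is orthogonal to $V_0-V'$. So $\langle V_0-V',K_0(V_0-V')K_0\rangle\le0$, and $V'=V_0$. By compactness of $\mathcal V$, this proves (6) on a small enough neighborhood.

*Step 4: the given $\gamma$.* We have $I-V_0=(\mathbf 1\mathbf 1^T-I)/(m-1)$, so $|\langle I-V_0,X\rangle|\le2\phi_1(X)/(m-1)$. After decreasing $\varepsilon$, it follows that $|\langle I-\hat V,X\rangle|<\gamma\phi_1(X)$ for all $X\notin\mathcal D$.

By convexity of $\ell$, the objective at any feasible $(\Sigma',\Lambda')$ exceeds its value at $(\hat\Sigma,\hat\Lambda)$ by at least
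$$\lambda\big(\langle I-\hat V,\Sigma'\rangle+\gamma\phi_1(\Sigma')+\langle\hat V,\Lambda'\rangle\big).$$
This is nonnegative, and it is positive when $\Sigma'\notin\mathcal D$. The solution sets for $\gamma$ and $\gamma_1$ therefore coincide. ∎

### F. Proof of Lemma 4.1

*Step 1: the $b_i$.* Identify $\mathcal P$ with $\mathbb R^{n+1}$, and let $J$ be the nilpotent shift. For $f\in\mathcal P$, the $u_k$-component of $\Pi_+(yf)$ is $(J^k+(J^k)^T)f$. Moreover,
$$\sum_{k=1}^n\big(J^k+(J^k)^T\big)^2=nI+\sum_{k=1}^n\big(J^{2k}+(J^{2k})^T\big).$$
The number $\sum_ia_i^TJ^ja_i$ is the $j$-th coefficient of $p=1$. Hence $\sum_i\|\Pi_+(ya_i)\|^2=n$. Also, $\sum_i\langle b_i,\Pi_+(ya_i)\rangle=\langle s,y\rangle=n$. It follows that
$$\sum_i\|b_i-\Pi_+(ya_i)\|^2=\sum_i\|b_i\|^2-n\le0,$$
so $b_i=\Pi_+(ya_i)$ for every $i$.

*Step 2: the $a_i$.* Put $A=\sum_ia_ia_i^T-I/(n+1)$, with indices $0,\dots,n$, and define
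$$f_k=\sum_{j<k}\sum_hA_{jh}z^{j-h}.$$
Subtract the marginals of the reference family from those of the given family. The first marginal gives $f_{n+1}=0$. The $u_k$-component of the second then gives
$$z^kf_{n+1-k}=z^{-k}f_k,\qquad1\le k\le n .$$
Applying this for $k$ and for $n+1-k$ yields $f_k=z^{2(n+1)}f_k$. Thus every $f_k$ vanishes, and $A=0$.

*Step 3: the rank.* The $a_i$ span $\mathcal P$. So the $g_i$ span the same space as the vectors $z^jv+\Pi_+(yz^j)$, $0\le j\le n$. Divide the $j$-th vector by $z^j$ and take successive differences. We obtain one vector with $v$-component $1$, together with
$$z^{-j}u_j-z^{n+1-j}u_{n+1-j},\qquad1\le j\le n .$$
For $2j\ne n+1$, the vectors with indices $j$ and $n+1-j$ have determinant $z^{-(n+1)}-z^{n+1}$ in the plane of $u_j$ and $u_{n+1-j}$. For $2j=n+1$, the vector is $(z^{-j}-z^j)u_j$. All $n+1$ vectors are therefore independent whenever $z^{2(n+1)}\ne1$. ∎
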